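# A corrected strong convergence theorem for a generalized mixed equilibrium problem and variational inequality problems, with a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong (2013) stated a strong convergence theorem for a viscosity scheme in Hilbert space that combines a generalized mixed equilibrium problem, a system of two equilibrium problems and the $W$-mapping of finitely many nonexpansive mappings. As printed, with weights $\lambda_{n,i}\to0$, the theorem is false. We prove its conclusion under one additional condition, $\alpha_n/(\lambda_{n,1}\cdots\lambda_{n,N})\to0$, where $\alpha_n$ is the viscosity parameter. The condition is necessary for a general theorem whenever this ratio has a limit in $[0,\infty]$. The summable variation hypotheses are dropped, and $\lambda_{n,i}\to0$ is relaxed to $\limsup_n\lambda_{n,i}<1$. The proof shows that all late steps of the scheme are contractions that map any given ball about the solution into itself.

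**Keywords:** fixed point; equilibrium problem; variational inequality; $W$-mapping; invariant ball

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the metric projection onto $C$ and $\operatorname{Fix}(T)$ for the fixed point set of $T$. Nonexpansive means $1$-Lipschitz.

Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $F:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$

Its solution set is $GMEP$. This set is called $MEP$ when $F=0$, and $VI(F,C)$ when $\Theta=0$ and $\varphi=0$.

Given $G_1,G_2:C\times C\to\mathbb R$, $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, a second problem asks for $(\bar x,\bar y)\in C\times C$ with

$$\begin{cases}G_1(\bar x,x)+\langle B_1\bar y,x-\bar x\rangle+\frac1{\mu_1}\langle\bar x-\bar y,x-\bar x\rangle\ge0,&\forall x\in C,\\[2pt] G_2(\bar y,y)+\langle B_2\bar x,y-\bar y\rangle+\frac1{\mu_2}\langle\bar y-\bar x,y-\bar y\rangle\ge0,&\forall y\in C.\end{cases}\tag{1.2}$$

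Let $\Omega$ be the set of first components of its solutions. The case $G_1=G_2=0$ is the system of Ceng, Wang and Yao [3].

For mappings $T_1,\dots,T_N$ and weights $\lambda_{n,i}\in(0,1]$, put

$$U_{n,0}=I,\qquad U_{n,k}=\lambda_{n,k}T_kU_{n,k-1}+(1-\lambda_{n,k})I,\qquad W_n=U_{n,N},\qquad\Lambda_n=\prod_{i=1}^N\lambda_{n,i}.$$

The usual conditions on a bifunction $G$ are:

- (H1) $G(x,x)=0$;
- (H2) $G(x,y)+G(y,x)\le0$;
- (H3) $G(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $G(x,\cdot)$ is convex and lower semicontinuous.

Our data will be as follows.

- (D1) $\Theta,G_1,G_2$ satisfy (H1)–(H4), and $\varphi$ is convex and lower semicontinuous.
- (D2) $F,B_1,B_2$ are inverse strongly monotone with constants $\zeta,\beta_1,\beta_2$, and $0<\mu_j<2\beta_j$ for $j=1,2$.
- (D3) $T_1,\dots,T_N:C\to H$ are nonexpansive, and $\mathfrak F=\bigcap_i\operatorname{Fix}(T_i)\cap GMEP\cap\Omega\neq\emptyset$.
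- (D4) $f$ is a contraction from $C$, or from $H$, into $H$ with constant $\alpha\in(0,1)$. The bounded linear operator $A$ on $H$ satisfies $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\alpha$.

For $\alpha_n\in[0,1]$ and $\delta_n>0$, Jeong [1] considered the following scheme, which builds on the method of Marino and Xu [4]. The resolvents in it are recalled in Section 2.

$$\begin{cases}z_n=T^{(\Theta,\varphi)}_{\delta_n}(I-\delta_nF)x_n,\\ y_n=T^{G_1}_{\mu_1}(I-\mu_1B_1)\,T^{G_2}_{\mu_2}(I-\mu_2B_2)z_n,\\ x_{n+1}=\alpha_n\gamma f(W_nx_n)+(I-\alpha_nA)W_ny_n.\end{cases}\tag{1.3}$$

**Statement 1.1** ([1, Theorem 3.1]; false as printed). *Assume (D1)–(D4), $f:C\to C$, $\|A\|\le1$, $\delta_n\le2\zeta$ and $x_1\in C$. Assume that $C$ is bounded or that the coercivity condition (A1) of [1] holds, and that*

- (J1) *$\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*
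- (J2) *$0<\liminf\delta_n\le\limsup\delta_n<2\zeta$ and $\sum|\delta_{n+1}-\delta_n|<\infty$;*
- (J3) *$\lambda_{n,i}\to0$ and $\sum_n|\lambda_{n+1,i}-\lambda_{n,i}|<\infty$ for each $i$.*

*Then $x_n$ converges strongly to the point $x^*=P_{\mathfrak F}(\gamma f+I-A)x^*$, which solves*

$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0,\qquad\forall x\in\mathfrak F,\tag{1.4}$$

*and $\big(x^*,T^{G_2}_{\mu_2}(x^*-\mu_2B_2x^*)\big)$ solves (1.2).*

Example 3.1 below refutes this statement, so it cannot be proved at its printed strength. The gap is in Step 7 of the proof in [1], which treats $W_n$ as a single mapping. Under (J3) we have $W_n\to I$ pointwise, so $y_n-W_ny_n\to0$ says nothing about the $T_i$.

In this paper we prove the whole conclusion after adding the condition $\alpha_n/\Lambda_n\to0$. The resulting theorem covers both vanishing weights subject to this condition and weights in a compact subinterval of $(0,1)$. It needs none of the three variation conditions, no bound $\|A\|\le1$, and no boundedness or coercivity assumption.

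The closest earlier arguments are the following. Maingé [5] introduced the device of examining the steps at which the distance to the solution fails to decrease. Aoyama and Kohsaka [6] proved a general viscosity theorem for sequences of quasinonexpansive mappings. Sulaver [7] treats a related $W$-mapping scheme in which each weight stays away from $0$ and $1$. Our Lemma 2.3 is the descent estimate in [7, Theorem 3.1], and [7, Proposition 4.7] shows that vanishing weights can destroy convergence to the solution for that scheme. For other schemes, Sulaver [8] obtains ratio conditions like ours from steps whose descent is $O(\alpha_n)$, and proves their sharpness with the scalar recurrence that we use in Example 3.1.

The proofs in [7, 8] bound the orbit, derive a recursive inequality for $\|x_n-x^*\|^2$, and finish with a scalar argument: a case distinction in [7], and a variant of Xu's lemma [9] in [8]. The proof in [1] also establishes asymptotic regularity. Our simplification is to remove all of these stages. We show that each ball about $x^*$ is eventually invariant, using the inequality familiar from Browder's implicit scheme [10]. The orbit then enters only through the one-line estimate (3.6).

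## 2 Preliminaries

A mapping $B:C\to H$ is $\beta$-inverse strongly monotone, where $\beta>0$, if $\langle Bx-Bx',x-x'\rangle\ge\beta\|Bx-Bx'\|^2$ for all $x,x'\in C$. It is then $1/\beta$-Lipschitz. The projection $P_C$ is nonexpansive, and $P_Cx$ is the unique $z\in C$ with $\langle x-z,y-z\rangle\le0$ for all $y\in C$.

The notation in (1.3) rests on a classical existence result ([11]; [12, Lemma 2.12]). *If $G$ satisfies (H1)–(H4), $r>0$ and $x\in H$, then exactly one point $z=T_r^Gx\in C$ satisfies*

$$G(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$

Under (D1), the bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ also satisfies (H1)–(H4), because $\varphi$ is weakly lower semicontinuous. Its resolvent is $T_r^{(\Theta,\varphi)}$. Define mappings of $C$ into $C$ by

$$S_r=T_r^{(\Theta,\varphi)}(I-rF),\qquad Q_j=T^{G_j}_{\mu_j}(I-\mu_jB_j),\qquad\Gamma=Q_1Q_2.$$

By the definition of the resolvent, (1.1) says $S_rx=x$, and (1.2) says $\bar x=Q_1\bar y$ and $\bar y=Q_2\bar x$. Hence

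$$GMEP=\operatorname{Fix}(S_r)\quad\text{for every }r>0,\qquad\Omega=\operatorname{Fix}(\Gamma).\tag{2.1}$$

The next three lemmas are known in substance. We prove them so that no part of the convergence argument is left to a citation.

**Lemma 2.1.** *Let $G$ satisfy (H1)–(H4), let $B:C\to H$ be $\beta$-inverse strongly monotone, and put $J_r=T_r^G(I-rB)$. Let $x,x'\in C$, $r,s>0$ and $z=J_rx$. Then*

(a) $\|x-x'\|^2-\|J_rx-J_rx'\|^2\ge\big(1-\frac r{2\beta}\big)\|(x-J_rx)-(x'-J_rx')\|^2$;

(b) $\|z-J_sz\|\le\big(\frac sr+\frac s\beta\big)\|x-z\|$.

*In particular, $J_r$ is nonexpansive when $r\le2\beta$.*

*Proof.* Put $z'=J_sx'$ and $b=Bx-Bx'$. Test the inequality defining $z$ at $z'$, and the one defining $z'$ at $z$. Adding them and using (H2) gives

$$\Big\langle\frac{x-z}r-\frac{x'-z'}s-b,\;z-z'\Big\rangle\ge0.$$

With $x'=z$, the Cauchy–Schwarz inequality gives (b).

For (a), take $s=r$ and $e=(x-x')-(z-z')$. Then

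$$\langle e,z-z'\rangle\ge r\langle b,(x-x')-e\rangle\ge r\beta\|b\|^2-r\|b\|\|e\|\ge-\frac r{4\beta}\|e\|^2.$$

Insert this in $\|x-x'\|^2-\|z-z'\|^2=\|e\|^2+2\langle e,z-z'\rangle$. ∎

**Lemma 2.2** (Browder's demiclosedness principle). *Let $T:C\to H$ be nonexpansive. Then $\operatorname{Fix}(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup w$ and $u_n-Tu_n\to0$, then $w\in\operatorname{Fix}(T)$.*

*Proof.* For $x\in C$, the function $\ell_x(q)=\|Tx-q\|^2-\|x-q\|^2$ is continuous and affine. We have

$$\operatorname{Fix}(T)=\{q\in C:\ \ell_x(q)\le0\ \text{ for all }x\in C\},$$

by nonexpansiveness in one direction and the choice $x=q$ in the other. This proves the first assertion. For the second, $w\in C$, the sequence $\{u_n\}$ is bounded, and $\|Tx-u_n\|\le\|x-u_n\|+o(1)$. Hence $\ell_x(w)=\lim\ell_x(u_n)\le0$ for every $x\in C$. ∎

**Lemma 2.3** (cf. [7, Theorem 3.1]). *Let $T_1,\dots,T_N:H\to H$ be nonexpansive with a common fixed point $p$. Then $W_n$ is nonexpansive, $W_np=p$, and for all $y\in H$,*

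$$\|y-p\|^2-\|W_ny-p\|^2\ge\Lambda_n\sum_{k=1}^N(1-\lambda_{n,k})\|T_kU_{n,k-1}y-y\|^2.$$

*Proof.* By induction, each $U_{n,k}$ is nonexpansive and fixes $p$. Put $D_k=\|y-p\|^2-\|U_{n,k}y-p\|^2$, so that $D_0=0$. The identity

$$\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2,$$

with $a=T_kU_{n,k-1}y-p$ and $b=y-p$, gives

$$D_k\ge\lambda_{n,k}\big(D_{k-1}+(1-\lambda_{n,k})\|T_kU_{n,k-1}y-y\|^2\big).$$

Iterate this and use $\lambda_{n,k}\cdots\lambda_{n,N}\ge\Lambda_n$. ∎

## 3 Main results

As written, (1.3) may evaluate $F$, $f$ or $T_i$ outside $C$. We therefore extend $T_i$ to $H$ as $T_iP_C$, and likewise $f$ if it is given only on $C$. We also replace $x_n$ by $P_Cx_n$ in the first line of (1.3). The scheme becomes

$$x_{n+1}=\Phi_nx_n,\qquad\Phi_nx=\alpha_n\gamma f(W_nx)+(I-\alpha_nA)W_n\Gamma S_{\delta_n}P_Cx.\tag{3.1}$$

This sequence always exists, and it coincides with (1.3) whenever (1.3) is defined. The set $\mathfrak F\subset C$ is unchanged.

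**Theorem 3.1.** *Assume (D1)–(D4). Let $\alpha_n\in[0,1]$, $\delta_n>0$ and $\lambda_{n,i}\in(0,1]$ satisfy*

(i) *$\sum\alpha_n=\infty$ and $\alpha_n/\Lambda_n\to0$;*

(ii) *$0<\liminf\delta_n\le\limsup\delta_n<2\zeta$;*

(iii) *$\limsup_n\lambda_{n,i}<1$ for $i=1,\dots,N$.*

*Then, for every $x_1\in H$, the sequence (3.1) converges strongly to the unique solution $x^*\in\mathfrak F$ of (1.4). Moreover, $x^*=P_{\mathfrak F}(\gamma f+I-A)x^*$, and $(x^*,Q_2x^*)$ solves (1.2).*

*Proof.* Since $\Lambda_n\le1$, condition (i) gives $\alpha_n\to0$. There are three steps.

**Step 1. For large $n$, the mapping $\Phi_n$ is $(1-\sigma\alpha_n)$-Lipschitz, with a fixed $\sigma>0$.**

Choose $\sigma>0$ with $\tau:=\sigma+\gamma\alpha<\bar\gamma$. For all small $t\ge0$,

$$\|(I-tA)x\|^2\le(1-2t\bar\gamma+t^2\|A\|^2)\|x\|^2\le(1-t\tau)^2\|x\|^2.$$

The mappings $W_n$, $\Gamma$, $P_C$ and, for large $n$, $S_{\delta_n}$ are nonexpansive. So for large $n$, $\Phi_n$ has Lipschitz constant $\alpha_n\gamma\alpha+1-\alpha_n\tau=1-\sigma\alpha_n>0$. We consider only such $n$ from now on.

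The same estimate produces $x^*$. By (2.1) and Lemma 2.2, $\mathfrak F$ is closed and convex. For any $t>0$, the solutions of (1.4) in $\mathfrak F$ are exactly the fixed points of $P_{\mathfrak F}(t\gamma f+I-tA)$. For small $t$ this mapping is a contraction, so there is exactly one solution $x^*$. Taking $t=1$ gives the projection formula, and $x^*\in\Omega$ shows that $(x^*,Q_2x^*)$ solves (1.2).

Write $p=x^*$ and $v=\gamma f(p)-Ap$. Then

$$\Phi_np=p+\alpha_nv,\qquad\langle v,w-p\rangle\le0\quad\forall w\in\mathfrak F.\tag{3.2}$$

**Step 2. If $\varepsilon>0$ and $K=\{x\in H:\|x-p\|\le\varepsilon\}$, then $\Phi_n(K)\subset K$ for all large $n$.**

Suppose not. Then for infinitely many $n$ there is $u_n\in K$ with $u_n':=\Phi_nu_n\notin K$. All limits in this step are taken along these $n$.

We have $u_n'-p=(\Phi_nu_n-\Phi_np)+\alpha_nv$ and $\|u_n-p\|<\|u_n'-p\|$. Taking the inner product with $u_n'-p$ and using Step 1 gives

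$$\|u_n'-p\|^2<(1-\sigma\alpha_n)\|u_n'-p\|^2+\alpha_n\langle v,u_n'-p\rangle.$$

Therefore

$$\langle v,u_n'-p\rangle>\sigma\varepsilon^2.\tag{3.3}$$

We contradict (3.2) by finding a weak cluster point of $\{u_n'\}$ in $\mathfrak F$. Put $a_n=P_Cu_n$, $b_n=S_{\delta_n}a_n$ and $c_n=\Gamma b_n$. The points $W_nu_n$ and $W_nc_n$ lie in $K$. With $M=\sup_{x,y\in K}\|\gamma f(x)-Ay\|<\infty$, it follows that

$$\|u_n'-W_nc_n\|\le M\alpha_n.\tag{3.4}$$

Since $u_n'\notin K$, nonexpansiveness and (3.4) give

$$\varepsilon\ge\|a_n-p\|\ge\|b_n-p\|\ge\|Q_2b_n-Q_2p\|\ge\|c_n-p\|\ge\|W_nc_n-p\|\ge\varepsilon-M\alpha_n.\tag{3.5}$$

Thus the squares of any two of these five norms differ by at most $2\varepsilon M\alpha_n$. We apply this to consecutive pairs.

*The first pair.* Lemma 2.1(a) and (ii) give $a_n-b_n\to0$. Lemma 2.1(b) and (ii) then give $b_n-S_\zeta b_n\to0$.

*The second and third pairs.* Lemma 2.1(a), applied to $Q_2$ and to $Q_1$, gives

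$$(b_n-Q_2b_n)-(p-Q_2p)\to0,\qquad(Q_2b_n-c_n)-(Q_2p-p)\to0.$$

Adding these, $b_n-\Gamma b_n=b_n-c_n\to0$.

*The last pair.* Lemma 2.3 gives

$$\sum_{k=1}^N(1-\lambda_{n,k})\|T_kU_{n,k-1}c_n-c_n\|^2\le2\varepsilon M\frac{\alpha_n}{\Lambda_n}\to0.$$

By (iii), $T_kU_{n,k-1}c_n-c_n\to0$ for each $k$. Hence $U_{n,k}c_n-c_n\to0$ for $0\le k\le N$. Since $T_k$ is nonexpansive, also $T_kc_n-c_n\to0$.

The case $k=N$ and (3.4) give $u_n'-c_n\to0$. So the bounded sequences $\{b_n\}$, $\{c_n\}$ and $\{u_n'\}$ converge weakly to the same point $w$ along a subsequence. Lemma 2.2, applied to $S_\zeta$, $\Gamma$ and each $T_k$, shows that $w\in\mathfrak F$. By (3.3), $\langle v,w-p\rangle\ge\sigma\varepsilon^2>0$, contrary to (3.2).

**Step 3. $x_n\to p$.**

Fix $\varepsilon>0$ and let $K$ be as above. For large $n$ we have $\Phi_nP_Kx_n\in K$, and so

$$\operatorname{dist}(x_{n+1},K)\le\|\Phi_nx_n-\Phi_nP_Kx_n\|\le(1-\sigma\alpha_n)\operatorname{dist}(x_n,K).\tag{3.6}$$

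Since $\sum\alpha_n=\infty$, we get $\operatorname{dist}(x_n,K)\to0$. Thus $\limsup\|x_n-p\|\le\varepsilon$ for every $\varepsilon>0$. ∎

We now show why a condition on $\alpha_n/\Lambda_n$ is needed.

**Example 3.1.** Let $H=\mathbb R$ and $C=[0,1]$, and let $\Theta,G_1,G_2,\varphi,F,B_1,B_2$ all be zero. The zero mapping is inverse strongly monotone with every constant. Take

$$A=I,\quad\gamma=\bar\gamma=1,\quad f\equiv1,\quad\alpha=\tfrac12,\quad T_1=0,\quad T_2=\dots=T_N=I.$$

Then $\mathfrak F=\{0\}$ and $W_nx=(1-\Lambda_n)x$ on $C$. All points in (1.3) stay in $C$, and the scheme reads

$$x_{n+1}=\alpha_n+(1-\alpha_n)(1-\Lambda_n)x_n.\tag{3.7}$$

Choose $\zeta=\beta_j=\mu_j=\delta_n=1$ and

$$\alpha_n=\frac1{n+2},\qquad\lambda_{n,i}=(n+1)^{-1/N},\qquad x_1=\frac12.$$

Every hypothesis of Statement 1.1 holds. But (3.7) becomes $x_{n+1}=(1+nx_n)/(n+2)$, so $x_n=\frac12\notin\mathfrak F$ for all $n$. Statement 1.1 is therefore false for every $N\ge1$.

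**Corollary 3.1.** *Let the parameters satisfy (J1)–(J3), and suppose that $\alpha_n/\Lambda_n\to L\in[0,\infty]$. The conclusion of Statement 1.1 holds for all admissible data if and only if $L=0$.*

*Proof.* If $L=0$, apply Theorem 3.1. If $L>0$, there is $R$ with $\Lambda_n\le R\alpha_n$ for large $n$. Take the data of Example 3.1 with the given parameters. If $x_n\to0$, then (3.7) gives

$$x_{n+1}-x_n\ge\alpha_n\big(1-(1+R)x_n\big)\ge\alpha_n/2$$

for large $n$. This is impossible, since $\sum\alpha_n=\infty$ and $x_n\le1$. ∎

The two special cases considered in [1] take the following form.

**Corollary 3.2.** *Assume (D1)–(D4) and conditions (i) and (iii) of Theorem 3.1.*

(a) *If $F=0$ and $0<\liminf\delta_n\le\limsup\delta_n<\infty$, then (3.1) converges strongly to the solution of (1.4) over $\bigcap_i\operatorname{Fix}(T_i)\cap MEP\cap\Omega$.*

(b) *If $\Theta=0$, $\varphi=0$ and (ii) holds, then $S_{\delta_n}=P_C(I-\delta_nF)$, and (3.1) converges strongly to the solution of (1.4) over $\bigcap_i\operatorname{Fix}(T_i)\cap VI(F,C)\cap\Omega$.*

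*Proof.* In (a), take $\zeta>\limsup\delta_n$. In (b), the resolvent of the zero bifunction is $P_C$. Both claims now follow from Theorem 3.1. ∎

**Remark 3.1.** If all weights lie in a compact subinterval of $(0,1)$, then (iii) holds and (i) reduces to $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $\alpha_n=(n+1)^{-a}$ and $\lambda_{n,i}=(n+1)^{-b_i}$, with $0<a\le1$ and $b_i>0$, the exact condition is $b_1+\dots+b_N<a$. We do not characterize the valid parameters when $\alpha_n/\Lambda_n$ has no limit.

**Remark 3.2.** Estimate (3.6) uses the Lipschitz property of $\Phi_n$ at two arbitrary points. This is what replaces the scalar lemmas of earlier proofs. It is available in the setting of [1], but not for the merely quasinonexpansive mappings allowed in [6, 8].
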